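\documentclass[aps,prl,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IK}{\mathbb{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle_{\mathrm{s}}}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}

\begin{document}

\title{Tracy-Widom Statistics of the Extreme Eigenvalues in the Weakly Correlated Wishart Model by Direct Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Wirtz, Kieburg and Guhr found that the extreme eigenvalues of a real, complex or quaternion Gaussian Wishart matrix keep their Tracy-Widom statistics if the $p$ empirical eigenvalues have relative deviations $\mathcal O(p^{-\alpha})$ from their mean, with $\alpha>2/3$. We deduce this theorem from the known uncorrelated limit by a single matrix inequality. A second elementary argument shows that a relative variance $o(p^{-2/3})$ already suffices, provided the empirical eigenvalues stay a fixed distance short of the outlier threshold. The variance condition alone does not suffice. In both results the aspect ratio $p/n$ of the data matrix tends to a limit in $(0,1]$, the value $1$ being excluded for the smallest eigenvalue.
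\end{abstract}

\maketitle

When correlations between $p$ time series are estimated from $n$ time steps, and $n$ is comparable to $p$, the spectrum of the estimate is strongly broadened by noise. Its two ends are of particular interest. The largest eigenvalue is used to decide whether a principal component is significant, and the smallest one controls the stability of any procedure that inverts the matrix~\cite{Muirhead,Johnstone}. For uncorrelated Gaussian data their fluctuations at a soft edge follow the Tracy-Widom law~\cite{TW}. One would like to know how much correlation this description tolerates.

Wirtz, Kieburg and Guhr~\cite{WKG} gave an answer for all three symmetry classes. They transformed the gap probabilities into invariant matrix integrals and expanded these around the uncorrelated model. Here we compare the eigenvalues themselves, realization by realization, so that no expansion has to be controlled.

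We proceed in three steps. First, we realize the correlated and the uncorrelated model on one probability space. Second, we read off the limit theorem of Ref.~\cite{WKG} from one inequality (Theorem~1). Third, we replace the uniform bound on the empirical eigenvalues by a bound on their variance and a condition that excludes outliers (Theorem~2). The third step is an extension and is not needed for the second.

Let $\IK=\IR,\mathbb C,\mathbb H$ for $\beta=1,2,4$. The data matrix $W$ has size $p\times n$ with $n\geq p$, entries in $\IK$, and density
\begin{align}
P(W|C)\propto\exp\Big(-\frac\beta2\tr W^\dagger C^{-1}W\Big).
\label{model}
\end{align}
Quaternion matrices are treated as matrices over $\mathbb H$, so each Kramers pair counts once in spectra and traces. The eigenvalues $\Lambda_k>0$ of $C$ are called the empirical eigenvalues. After a change of basis, $C=\Lambda=\diag(\Lambda_1,\dots,\Lambda_p)$. With $\av{\cdot}=p^{-1}\tr(\cdot)$ and $\bar\Lambda=\av{\Lambda}$ we write
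\begin{align}
\Lambda=\bar\Lambda(\id+B),\qquad B=\diag(b_1,\dots,b_p).
\end{align}
Then $\tr B=0$. The largest relative deviation is $\|B\|=\max_k|b_k|$, and the relative variance is $v=\av{B^2}$.

To treat all $\beta$ together, we identify $\IK^p$ with $\IR^N$, $N=\beta p$, with scalar product $\xi\cdot z=\operatorname{Re}\xi^\dagger z$. A Hermitian matrix becomes a real symmetric one in which every eigenvalue is repeated $\beta$ times. Inequalities between matrices refer to their quadratic forms.

We have $W=\Lambda^{1/2}G$, where $G$ follows \eq{model} with $C=\id$. By invariance we may write $GG^\dagger=UXU^\dagger$. Here $U$ is Haar distributed on $\mathrm O(p)$, $\mathrm U(p)$ or $\mathrm{USp}(2p)$ and independent of the ordered eigenvalues $X=\diag(x_1,\dots,x_p)$, whose density is proportional to~\cite{Forrester}
\begin{align}
\prod_{i<j}|x_i-x_j|^\beta\prod_{j}x_j^{\beta(n-p+1)/2-1}e^{-\beta x_j/2}.
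\label{laguerre}
\end{align}
For the square matrix $T=(\id+B)^{1/2}UX^{1/2}$, the products $TT^\dagger$ and $T^\dagger T$ have the same spectrum. Hence $WW^\dagger/\bar\Lambda$ has the eigenvalues of
\begin{align}
H=X^{1/2}(\id+Q)X^{1/2},\qquad Q=U^\dagger BU.
\label{coupling}
\end{align}
We denote the largest and smallest eigenvalue of $X$ by $x_+$ and $x_-$, and those of $H$ by $y_+$ and $y_-$. The extreme eigenvalues of $WW^\dagger$ are $\bar\Lambda y_\pm$.

All limits below are taken for $p\to\infty$ with
\begin{align}
\gamma=\sqrt{p/n}\to\gamma_0\in(0,1],
\label{regime}
\end{align}
and $\gamma_0<1$ is assumed whenever the smallest eigenvalue is considered. This includes fixed $p/n<1$ and, for the largest eigenvalue, fixed $n-p$. We put
\begin{align}
\mu_\pm=(1\pm\gamma)^2n,\qquad
\sigma_\pm=\pm\frac{(1\pm\gamma)^{4/3}}{\gamma^{1/3}}\,n^{1/3}.
\end{align}

In the uncorrelated ensemble~(\ref{laguerre}) it is known that
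\begin{align}
\IP\Big(\frac{x_\pm-\mu_\pm}{\sigma_\pm}\leq\chi\Big)\to F_\beta(\chi),\qquad\chi\in\IR,
\label{white}
\end{align}
where $F_\beta$ is the Tracy-Widom distribution function, normalized as in Ref.~\cite{RRV}. For $\beta=1,2$ see Refs.~\cite{Johansson,Johnstone,FeldheimSodin}. For every $\beta$, the upper sign is contained in Theorem~1.4 of Ref.~\cite{RRV} and the lower sign in Theorem~3 of Ref.~\cite{LVX}. In particular,
\begin{align}
x_\pm/n\to(1\pm\gamma_0)^2\quad\text{in probability}.
\label{lln}
\end{align}
The limit~(\ref{white}) is also an input of Ref.~\cite{WKG}. It is the only asymptotic result of random matrix theory that our proofs use.

For correlated ensembles, Tracy-Widom limits at regular edges were obtained for $\beta=2$ by asymptotic analysis of a determinantal kernel~\cite{ElKaroui,HHN}. For $\beta=1$, Lee and Schnelli~\cite{LeeSchnelli} treated the largest eigenvalue, and Fan and Johnstone~\cite{FanJohnstone} every regular edge. Both works reduce the problem to the uncorrelated case, by a Green function comparison that rests on local laws~\cite{BPZ,KnowlesYin}. These theorems allow $v$ of order one, with centering and scaling depending on $\Lambda$. That regime lies outside both Ref.~\cite{WKG} and this article. Closest to our point of view is the sticking of perturbed to unperturbed eigenvalues, known for perturbations of finite rank~\cite{BGM,BKYY}.

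The limit theorem of Ref.~\cite{WKG} is derived for empirical eigenvalues of the form
\begin{align}
\Lambda_k=\bar\Lambda+p^{-\alpha}\Lambda_k^{(1)},\qquad\alpha>2/3,
\label{ansatz}
\end{align}
with $\bar\Lambda$ of order one and bounded $\Lambda^{(1)}_k$. This gives $\|B\|=\mathcal O(p^{-\alpha})$, so that theorem is contained in the following statement.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let $\beta\in\{1,2,4\}$ and $\|B\|=o(p^{-2/3})$. In the limit~(\ref{regime}), with $\gamma_0<1$ for the lower sign,}
\begin{align}
\IP\Big(\frac{y_\pm-\mu_\pm}{\sigma_\pm}\leq\chi\Big)\to F_\beta(\chi),\qquad\chi\in\IR.
\label{result}
\end{align}

\noindent\emph{Proof.} Take $p$ so large that $\|B\|<1$. Since $Q$ has the eigenvalues $b_k$, \eq{coupling} gives
\begin{align}
(1-\|B\|)X\leq H\leq(1+\|B\|)X.
\label{sandwich}
\end{align}
Maximizing or minimizing the three quadratic forms over the unit sphere yields $|y_\pm-x_\pm|\leq\|B\|x_\pm$. Therefore
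\begin{align}
\frac{|y_\pm-x_\pm|}{|\sigma_\pm|}\leq\frac{n\|B\|}{|\sigma_\pm|}\,\frac{x_\pm}{n}\to0
\end{align}
in probability, by \eq{lln} and $n/|\sigma_\pm|=\mathcal O(p^{2/3})$. Adding a term that vanishes in probability does not change the limit~(\ref{white}). \hfill$\square$
\medskip

This completes the proof of the theorem of Ref.~\cite{WKG}, for both edges and all three classes. The eigenvalue bound we used is the extreme case of Ostrowski's classical inequality for congruent matrices~\cite{Ostrowski}. The spectra simulated in Ref.~\cite{WKG} are covered as well: a uniform distribution of mean one and variance $p^{-7/4}$ gives $\|B\|=\mathcal O(p^{-7/8})$.

We turn to the variance. In Ref.~\cite{WKG}, the form~(\ref{ansatz}) is motivated by the weaker requirement $v=\mathcal O(p^{-\alpha})$ for bounded $\Lambda_k$. This requirement by itself does not imply \eq{result}. To see this, fix $c>-1$ and take $b_1=c$ and $b_k=-c/(p-1)$ for $k\geq2$, so that $v=c^2/(p-1)$. The first diagonal entry of $WW^\dagger/\bar\Lambda$ lies between $y_-$ and $y_+$. Divided by $n$, it tends to $1+c$ by the law of large numbers. Hence \eq{result} fails for the upper sign if $1+c>(1+\gamma_0)^2$, and for the lower sign if $1+c<(1-\gamma_0)^2$.

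For $\beta=1,2$, such an outlier is known to appear as soon as $\pm c>\gamma_0$~\cite{BBP,BaikSilverstein}. We now show that the variance condition is sufficient at any fixed distance short of this threshold.

\medskip
\noindent\textbf{Theorem 2.} \emph{Let $\beta\in\{1,2,4\}$, fix one of the two signs, and take the limit~(\ref{regime}), with $\gamma_0<1$ for the lower sign. Suppose that, for a constant $b\in(0,\gamma_0)$,}
\begin{align}
v=o(p^{-2/3})\quad\text{\emph{and}}\quad\pm b_k\leq b\ \text{ \emph{for all} }k.
\label{variance}
\end{align}
\emph{Then \eq{result} holds for this sign.}
\medskip

For instance, $\|B\|=o(p^{-1/3})$ is now enough. The proof consists of one estimate for the average over $U$ and one for the average over $X$.

The first estimate holds for every $p$. \emph{Let $m,b>0$ with $mb<1$. Let $A$ be a fixed positive definite matrix with $\av{A^{-1}}\leq m$, and let $\tr B=0$ and $B\leq b\id$. Then $\kappa=\max\{0,\lambda_{\max}(U^\dagger BU-A)\}$ satisfies}
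\begin{align}
\IE_U\,\kappa\leq K\,(v+1/p),
\label{haar}
\end{align}
\emph{where $K$ depends on $m$ and $b$ only.}

We obtain it by bounding a partition function from both sides. This is the variational, or PAC-Bayesian, method~\cite{Catoni,Oliveira}, and the shifted truncated Gaussian used below is taken from Zhivotovskiy~\cite{Zhivotovskiy}. Averaged spherical integrals were applied to the large deviations of such matrix sums in Ref.~\cite{GuionnetMaida}.

Choose $r>\sqrt m$ and $s>0$ with $\theta=(r+s)^2<1/b$. Let $\rho(\xi)\propto e^{-\xi\cdot A\xi/2}$ be the normalized Gaussian density on $\IR^N$, and define
\begin{align}
Z=\int_{|\xi|^2\leq\theta N}e^{\xi\cdot Q\xi/2}\rho(\xi)\,\dd\xi.
\end{align}
For the upper bound, let $g$ be a standard Gaussian vector in $\IR^N$. Its direction $\omega=g/|g|$ is uniform on the sphere and independent of $|g|$. Each of the three groups acts transitively on the sphere, so for fixed $\xi$ the variable $\xi\cdot Q\xi$ has the law of $|\xi|^2\,\omega\cdot B\omega$. In particular, its mean is zero. Put $\tau=|\xi|^2/N\leq\theta$. Since $\IE|g|^2=N$, Jensen's inequality in $|g|^2$ gives
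\begin{align}
\IE_U\,e^{\xi\cdot Q\xi/2}\leq\IE\,e^{\tau g\cdot Bg/2}=\prod_{k=1}^p(1-\tau b_k)^{-\beta/2}.
\end{align}
For every real $u\leq\theta b$ we have
\begin{align*}
-\ln(1-u)-u=\int_0^u\frac{w\,\dd w}{1-w}\leq\frac{u^2}{2(1-\theta b)}.
\end{align*}
We apply this to $u=\tau b_k$. The linear terms cancel because $\tr B=0$, and integration over $\xi$ leaves
\begin{align}
\ln\IE_UZ\leq\frac{N\theta^2v}{4(1-\theta b)}.
\label{upper}
\end{align}

For the lower bound, let $\Omega$ be the ball $|\xi|\leq r\sqrt N$. The mean of $|\xi|^2$ under $\rho$ is $N\av{A^{-1}}\leq Nm$. By Markov's inequality, $\Omega$ has $\rho$-measure $q\geq1-m/r^2>0$. If $|z|\leq s\sqrt N$, the ball $z+\Omega$ lies in the integration domain of $Z$. Restricting the integral to it and shifting the variable, we find
\begin{align*}
Z\geq e^{z\cdot(Q-A)z/2}\int_\Omega e^{\xi\cdot(Q-A)z+\xi\cdot Q\xi/2}\rho(\xi)\,\dd\xi.
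\end{align*}
We use Jensen's inequality for the probability density $\rho/q$ on $\Omega$. The term linear in $\xi$ averages to zero by symmetry. The maximum of $z\cdot(Q-A)z$ over the admissible $z$ is $s^2N\kappa$, so
\begin{align}
\ln Z\geq\frac{s^2N}{2}\kappa+\ln q+\frac1{2q}\int_\Omega\xi\cdot Q\xi\,\rho(\xi)\,\dd\xi.
\label{lower}
\end{align}
The last term has zero mean over $U$. Combining Eqs.~(\ref{upper}) and~(\ref{lower}) with $\IE_U\ln Z\leq\ln\IE_UZ$, we arrive at
\begin{align*}
\IE_U\,\kappa\leq\frac{\theta^2v}{2s^2(1-\theta b)}+\frac{2}{s^2N}\ln\frac1{1-m/r^2},
\end{align*}
which proves \eq{haar}.

The second estimate concerns the uncorrelated eigenvalues only. Fix $\varepsilon>0$, let $\delta=\varepsilon p^{-2/3}$, and take $p$ so large that $\delta\leq1/2$. We set
\begin{align}
t=\frac{x_\pm}{1\mp\delta},\qquad A=\pm(tX^{-1}-\id).
\label{defA}
\end{align}
Then $t-x_\pm=\pm\delta t$. Thus $t$ lies just outside the spectrum of $X$, and $A$ is positive definite. \emph{For every constant $m>1/\gamma_0$, with probability tending to one,}
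\begin{align}
\av{A^{-1}}=\frac1p\sum_{j=1}^p\frac{x_j}{|t-x_j|}\leq m.
\label{trace}
\end{align}

To prove it, we move the extreme eigenvalue to $t$. This is a finite version of the change of variables behind the loop equations~\cite{JohanssonLoop}. Condition on the other $p-1$ eigenvalues, and mark sums over them by a prime. Let $I$ be the part of $(0,\infty)$ above all of them for the upper sign, and below all of them for the lower sign. By \eq{laguerre}, the law of $x_\pm$ on $I$ is proportional to $e^{\beta\phi(x)}\dd x/x$, where
\begin{align}
\phi(x)=\frac{n-p+1}{2}\ln x-\frac x2+{\sum_j}'\ln|x-x_j|.
\end{align}
The dilation $x\mapsto x/(1\mp\delta)$ maps $I$ into itself and preserves $\dd x/x$. Hence $\IE\,e^{\beta[\phi(t)-\phi(x_\pm)]}\leq1$. Since $\phi$ is concave on $I$,
\begin{align*}
\phi(t)-\phi(x_\pm)\geq(t-x_\pm)\phi'(t)=\pm\delta t\phi'(t).
\end{align*}
For every fixed $\eta>0$, Markov's inequality now gives
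\begin{align}
\IP\big(\pm t\phi'(t)>\eta p\big)\leq e^{-\beta\eta\delta p}\to0.
\label{markov}
\end{align}
On the other hand, differentiating $\phi$ and using $t/(t-x_j)=1+x_j/(t-x_j)$, we obtain the identity
\begin{align}
\av{A^{-1}}=\pm\frac{t\phi'(t)}{p}\pm\frac{t-n-p+1}{2p}+\frac{1\mp\delta}{\delta p}.
\end{align}
The last term is the contribution of $x_\pm$ itself and tends to zero. By \eq{lln}, the middle term, including its sign, tends to $1/\gamma_0$ in probability. The first term is bounded by \eq{markov}. Choosing $\eta<m-1/\gamma_0$ proves \eq{trace}.

\medskip
\noindent\emph{Proof of Theorem 2.} Choose $m$ with $1/\gamma_0<m<1/b$, and let $\delta$, $t$ and $A$ be as above. By assumption, $(v+1/p)/\delta\to0$. Since $U$ is independent of $X$, we may condition on any $X$ satisfying \eq{trace} and apply \eq{haar} to $\pm B$. By Markov's inequality, $\pm Q\leq A+\delta\id$ with probability tending to one. Multiplying by $X^{1/2}$ on both sides turns this into
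\begin{align*}
\pm(H-X)\leq\pm(t\id-X)+\delta X.
\end{align*}
Thus $\pm H\leq(\pm t+\delta x_+)\id$, and since $t\leq2x_+$,
\begin{align}
\pm(y_\pm-x_\pm)\leq\delta t+\delta x_+\leq3\delta x_+.
\label{outward}
\end{align}

For the opposite bound, let $e$ be the coordinate vector with $Xe=x_\pm e$. Using it as a trial vector, we get
\begin{align*}
\pm y_\pm\geq\pm e\cdot He=\pm x_\pm(1+e\cdot Qe).
\end{align*}
As before, $e\cdot Qe$ has the law of $\omega\cdot B\omega$, so
\begin{align*}
\IE(e\cdot Qe)^2=\frac{\IE(g\cdot Bg)^2}{\IE|g|^4}=\frac{2v}{N+2}=o(\delta^2).
\end{align*}
Therefore $\pm(y_\pm-x_\pm)\geq-\delta x_+$ with probability tending to one.

Together with \eq{outward} and $\IP(x_+\leq5n)\to1$, this shows that
\begin{align}
\IP\big(|y_\pm-x_\pm|\leq15\,\varepsilon\,np^{-2/3}\big)\to1.
\end{align}
Since $\varepsilon$ is arbitrary and $np^{-2/3}=\mathcal O(|\sigma_\pm|)$, we have $(y_\pm-x_\pm)/\sigma_\pm\to0$ in probability. The claim follows from \eq{white}. \hfill$\square$
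\medskip

As in Ref.~\cite{WKG}, the empirical eigenvalues may be random, drawn independently of $G$. Theorem~1 then holds if $p^{2/3}\|B\|\to0$ in probability, because \eq{sandwich} is valid for each realization. Theorem~2 holds if $p^{2/3}v\to0$ in probability and $\IP(\pm B\leq b\id)\to1$. Indeed, conditionally on any $\Lambda$ with $\pm B\leq b\id$, the failure probabilities in the proof depend on $\Lambda$ only through the bounds $K(v+1/p)/\delta$ and $2v/(N\delta^2)$.

To summarize, under the hypothesis~(\ref{ansatz}) the passage from the uncorrelated to the correlated Wishart model is the inequality~(\ref{sandwich}). It replaces the dual matrix model and its expansion, and it needs neither a local law nor a Green function comparison. Two estimates based on the inequalities of Jensen and Markov extend the result to relative variance $o(p^{-2/3})$, as long as the empirical eigenvalues stay a fixed distance short of the outlier threshold. Each argument treats $\beta=1,2,4$ and both soft edges at once.

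\end{document}
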